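\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\hot}{hot}
\DeclareMathOperator{\cold}{cold}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\onehalfspacing

\title[Removing Strategic Admissions]{Removing Strategic Admissions from Constrained School Choice: One Extra Seat for Every $k$ Rejections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many admissions systems let a student list only $k$ schools. The cap makes the Gale--Shapley mechanism manipulable, and the literature has responded by ranking manipulable mechanisms. We show that the manipulations can be removed while the cap stays. Run constrained Gale--Shapley and overturn each rejection with probability $1/k$, at most one per student. This mechanism is exactly strategy-proof in the sense of stochastic dominance, and it always treats every student at least as well as unconstrained Gale--Shapley. A school needs one extra seat for every $k$ students it rejects, rounded up. A version with fixed capacities is also exactly strategy-proof. It nearly preserves the guarantee, with high probability, if schools are large and would not be too oversubscribed with slightly fewer seats. No other one-round application form avoids the lottery or improves the rate. In a family of markets with $m\to\infty$ schools of unknown popularity, no individually rational, strategy-proof mechanism whose form has $o(m^{k+1})$ possible answers gives the same guarantee with asymptotically fewer extra seats. In the same markets, deterministic such mechanisms need forms of order $m$ bits to approximate Gale--Shapley within capacity.
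\end{abstract}

\maketitle

\section{Introduction}

Centralized admissions systems commonly limit the number of schools that a student may list. The limit was three in much of England, it rose from four to six in Chicago's selective high schools, and from three to six in Ghana \citep{ps}. Under such a cap even the Gale--Shapley mechanism can be manipulated \citep{hk}. A student who names her $k$ favorite schools may be rejected by all of them although her next choice would have taken her. She has to guess which schools are within reach, and seats go to those who guess well.

\citet{bn} measure this problem by the set of schools that a student can obtain through a profitable misreport, her \emph{strategic admissions}. They show that a long series of reforms made these sets smaller. Hardly any reform made them empty, and the authors end by asking why policymakers put up with what remains. The standard cure is to lift the cap. Could an authority keep its short form and still remove every strategic admission? What would it have to give up?

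Something has to go. Suppose that all students list the same $k$ schools and that these cannot seat everyone. Somebody is left out, and if empty seats elsewhere go to whoever asks, she may gain by asking. A strategy-proof mechanism with a cap must therefore sometimes add seats or leave wanted seats empty. The question is how many.

Our answer is one seat for every $k$ rejections. The \textbf{wild-card mechanism} runs constrained Gale--Shapley and then draws one of the $k$ lines of each student's form. If the school on that line rejected her, it admits her on an extra seat. Whatever the others report, listing one's $k$ favorite schools then maximizes expected utility for every utility function. Each student is always at least as well off as under \emph{unconstrained} Gale--Shapley, although the mechanism never sees the complete rankings. These statements hold for all preferences, priorities and capacities (Theorem \ref{t:extra}).

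The seats can also come out of existing capacity. We give a strategy-proof version in which a wild card confers top priority. Suppose that every school, after setting some seats aside, would reject somewhat fewer than $k$ students per seat set aside, with a margin for sampling error. Then, with high probability, nothing is wasted and everyone does at least as well as under unconstrained Gale--Shapley on the remaining seats (Theorem \ref{t:fixed}). We also find the reserves that give this welfare guarantee with certainty. Under a common priority and with enough students, our condition is necessary up to one applicant per school (Theorem \ref{t:reserve}).

One might hope to do better with a cleverer form, or without a lottery. We therefore consider all individually rational, strategy-proof mechanisms in which each student fills in one form, whatever it asks. Let there be $m$ schools, and suppose that the designer does not know which of them will be popular. If the mechanism is deterministic and the form carries $o(m)$ bits, a student is asymptotically no more likely to get an unpopular first choice than a popular one (Theorem \ref{t:det}). If lotteries are allowed and the form has $o(m^{k+1})$ possible answers, she is asymptotically at most $k$ times as likely (Theorem \ref{t:ran}). Lists of length $k$ have about $m^k$ answers, and the wild card attains this bound.

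\subsection*{Illustrative Example}
Let $k=3$. Ann ranks four schools $a,b,c,d$ in this order, and Bob ranks them $a,d,b,c$. Students of higher priority fill $a$, $b$ and $c$, while $d$ has room for both. Table \ref{tab} shows what each list yields.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
List & Gale--Shapley & Placement guarantee & Wild card\\
\midrule
$a,b,c$ (Ann's truth) & unassigned & $\frac13a+\frac13b+\frac13c$ & $\frac13a+\frac13b+\frac13c$\\[2pt]
$a,b,d$ & $d$ & $d$ & $\frac13a+\frac13b+\frac13d$\\[2pt]
$a,d,b$ (Bob's truth) & $d$ & $d$ & $\frac13a+\frac23d$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Outcomes when $a$, $b$ and $c$ are out of reach.}\label{tab}
\end{table}

Under constrained Gale--Shapley, Ann gains by replacing $c$ with $d$. A natural repair is a placement guarantee, under which a student rejected by all three of her schools gets an extra seat at one of them, drawn at random. Ann is now safe, but Bob has a reason to lie. By hiding $d$ he buys a one-third chance of $a$, and he will do so if he cares enough about $a$. The wild card gives him that chance when he is truthful and lets him keep $d$ as a fallback. Neither student can gain. As for the cost, a district with $10{,}000$ students, six-line forms and $0.3$ rejections per student would make $500$ wild-card admissions in expectation.

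\medskip

Work on the incentives of constrained mechanisms has mostly taken their manipulability as given. It compares them by vulnerable profiles \citep{ps}, strategic admissions \citep{bn}, preferences with dominant strategies \citep{dv}, or the number of manipulating students \citep{bn23}. \citet{ant} give recent comparisons by instability. \citet{ac} obtain an approximate Bayesian equilibrium with short lists in a model of random utilities. A designer who knows the distribution of preferences can also post menus in advance, as in \citet{as}. Our incentive guarantee is exact, and the mechanisms of Section \ref{s:results} use no forecast of demand.

Section \ref{s:model} sets up the model. Section \ref{s:results} contains the positive results, and Section \ref{s:forms} the bounds for arbitrary forms. Section \ref{s:tiers} adapts the mechanism to tier preferences, where a plain list is costly. Section \ref{s:concl} concludes.

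\section{Model}\label{s:model}

We use the model of \citet{as03}. There is a set $I$ of $n$ students and a set $S$ of $m$ schools. School $s$ has a strict priority order $\succ_s$ and a capacity $q_s\ge1$. The \textbf{environment} $(\succ,q)$ is fixed. Student $i$ has a strict preference $P_i$ over $S\cup\{\emptyset\}$, with weak version $R_i$, and every such preference is possible. A school is \textbf{acceptable} if she prefers it to $\emptyset$. Her \textbf{list} consists of her acceptable schools in order of preference, and her \textbf{$k$-list} of the first $k$ of them, or all of them if there are fewer. Throughout, $1\le k<m$. We write $P^k$ for the profile in which each student accepts only the schools on her $k$-list.

An \textbf{assignment} is a function $\mu:I\to S\cup\{\emptyset\}$. It uses $\max\{0,|\mu^{-1}(s)|-q_s\}$ \textbf{extra seats} at school $s$, and it is \textbf{feasible} if it uses none at any school. It is \textbf{individually rational} if nobody gets an unacceptable school, and \textbf{non-wasteful} if nobody prefers a school with an empty seat to her own. Student $i$ has \textbf{justified envy} toward $j$ if $\mu(j)=s$ for a school $s$ with $s\mathrel{P_i}\mu(i)$ and $i\succ_s j$. A feasible, individually rational and non-wasteful assignment without justified envy is \textbf{stable}.

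A \textbf{mechanism} maps each preference profile to a lottery over assignments. It is feasible, or individually rational, if all assignments that it can produce are. It is a \textbf{$k$-list mechanism} if its lottery depends only on the students' $k$-lists.

\subsection{Mechanisms}

\subsubsection*{Gale--Shapley}
Students apply down their lists, and each school holds its best applicants up to capacity and rejects the others. The outcome $GS(P)$ is stable and does not depend on the order in which applications are processed \citep{gs,df}. We write $GS(P,q')$ when the capacities are $q'$, and $GS^k(P)=GS(P^k)$ for the constrained version.

Given the lists submitted by the others, the \textbf{menu} $M_i$ of student $i$ is the set of schools $s$ that she would get by listing $s$ alone. Since $GS$ is strategy-proof \citep{df,roth}, she always gets the first school of her submitted list that lies in $M_i$, and is unassigned if there is none. Call her \textbf{exposed} under $GS^k$ if $M_i$ is nonempty and misses at least $k$ schools. These are the students who, for some preference of their own, could manipulate $GS^k$ against the others' lists.

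\subsubsection*{Wild card with extra seats}
The mechanism $W^k$ first computes $GS^k(P)$. Let $D_s$ be the number of students whom $s$ rejects. It then colors the rejections with $k$ colors, so that no student has two rejections of one color and no school $s$ has more than $\lceil D_s/k\rceil$ of one color. Finally it draws one color uniformly. Each student with a rejection of that color is moved to the school that issued it.

Such a coloring exists. Split the rejections of $s$ into $\lceil D_s/k\rceil$ groups of size at most $k$, and view each rejection as an edge between a student and a group. This bipartite graph has degrees at most $k$. By K\H{o}nig's edge-coloring theorem, $k$ colors suffice to give different colors to edges with a common endpoint.

\subsubsection*{Wild card with fixed capacities}
In the mechanism $F^k$ students submit $k$-lists. Each then draws a line from $\{1,\dots,k\}$, uniformly and independently. Her application on that line, if there is one, is \textbf{wild}. Each school ranks wild applicants above the others and follows $\succ_s$ within both groups. Gale--Shapley is run with these priorities and capacities $q$.

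A student is \textbf{covered} if, given the lists and draws of the others, she could get any school by submitting a single wild application to it. Covered students keep their seats, and the others are left unassigned. This last step protects incentives when wild cards cannot be honored.

\section{Results}\label{s:results}

All draws take place after the lists are submitted. We use the standard incentive requirement for such mechanisms.

\begin{definition}
A mechanism is \textbf{strategy-proof} if for each profile $P$, student $i$ and $s\in S\cup\{\emptyset\}$, no misreport raises the probability that $i$ gets an outcome at least as good as $s$ under $P_i$.
\end{definition}

For a deterministic, individually rational mechanism this says that no student has a strategic admission in the sense of \citet{bn}.

\subsection{The cost of removing strategic admissions}

\subsubsection*{With extra seats}

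\begin{theorem}\label{t:extra}
In every environment, $W^k$ is an individually rational and strategy-proof $k$-list mechanism. At every profile $P$ and for every draw,
\begin{itemize}
\item[(i)] each student is at least as well off as under $GS^k(P)$ and as under $GS(P)$;
\item[(ii)] each school $s$ uses at most $\lceil D_s/k\rceil$ extra seats.
\end{itemize}
The expected total number of extra seats is at most $\sum_sD_s/k$. All of this remains true if only the rejections of exposed students are colored and counted in $D_s$.
\end{theorem}

The proof is in the appendix. The idea is that a school outside the menu is worth a chance of at most $1/k$, wherever it is listed. A student therefore wants to collect these chances in her true order. After $k$ lines she has collected probability one, so she has no use for a longer form.

No feasible strategy-proof mechanism Pareto dominates $GS$ \citep{apr}. Part (i) is consistent with this because $W^k$ adds seats.

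\subsubsection*{With fixed capacities}

\begin{theorem}\label{t:fixed}
In every environment, $F^k$ is a feasible, individually rational and strategy-proof $k$-list mechanism. Let $P$ be a profile, $\delta\in(0,1)$ and $\lambda=\ln(m/\delta)$. Suppose that there is an integer vector $r$ with $0\le r\le q$ and
\begin{equation}\label{e:cond}
r_s\ \ge\ \frac{d_s}{k}+\sqrt{\frac{2\lambda d_s}{k}}+\lambda\qquad\text{for each school }s,
\end{equation}
where $d_s$ is the number of students whom $s$ rejects under $GS^k(P,q-r)$. Then, with probability at least $1-\delta$:
\begin{itemize}
\item[(i)] each student is at least as well off as under $GS(P,q-r)$, and each student with at least $k$ acceptable schools gets one of her first $k$;
\item[(ii)] the assignment is non-wasteful under $P$;
\item[(iii)] fewer than $r_s$ of the students at each school $s$ are the object of justified envy under $P$.
\end{itemize}
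\end{theorem}

The proof is in the appendix. The mechanism does not need to know $r$. For large schools, condition \eqref{e:cond} asks for little more than one seat per $k$ rejections. It is a real restriction. For instance, it fails if there are fewer seats than students with full lists.

\subsubsection*{With reserved seats}
An authority may prefer a guarantee that holds with certainty, even if some seats stay empty. It may also have a few schools that are too popular for \eqref{e:cond}. Both concerns are met by reserving $r_s$ seats at each school and raffling them among the students it rejects.

Fix integers $0\le r_s<q_s$ and $d_s\ge2$. Call a profile \textbf{$d$-bounded} if each school $s$ rejects at most $d_s$ students under $GS^k(\cdot,q-r)$, both at this profile and after any one student changes her report. A mechanism \textbf{secures} a profile $P$ if each student is surely at least as well off as under $GS(P,q-r)$.

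\begin{theorem}\label{t:reserve}
Consider feasible, individually rational and strategy-proof $k$-list mechanisms.
\begin{itemize}
\item[(i)] If $\sum_{s\in T}r_s/d_s\ge1$ for every set $T$ of $k$ schools, then one of them secures all $d$-bounded profiles.
\item[(ii)] Suppose that $\sum_{s\in T}r_s/(d_s-1)<1$ for some set $T$ of $k$ schools, that schools have a common priority, and that $n\ge\sum_{s\in T}(q_s+d_s)$. Then none of them secures all $d$-bounded profiles.
\end{itemize}
\end{theorem}

The proof is in the appendix. In words, the raffle odds at the $k$ hardest schools must add up to one.

\section{Comparison with Other Forms}\label{s:forms}

A form need not ask for a list. It could offer zones, ask for schools to avoid, or put different questions to different students. The next definition covers all such designs.

\begin{definition}
A mechanism uses a \textbf{form with $N$ answers} if the preferences of each student can be split into at most $N$ classes, her answers, such that the outcome depends on her preference only through its class.
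\end{definition}

Take any one-round procedure in which a student has at most $N$ ways to fill in her form, and each preference has a way that is dominant in the sense of stochastic dominance. It induces a strategy-proof mechanism of this kind. A $k$-list mechanism has $N\le(m+1)^k$.

We ask how well such a mechanism can respond to demand. Let $1\le h\le m/2$, and let $H$ be a uniformly random set of $h$ schools. Call them \textbf{hot} and the others \textbf{cold}. Fix a student $i$. The preferences of the other students are random and may depend on $H$ in any way. The mechanism may be tailored to their joint distribution, but it learns $H$ only from the reports.

Under strategy-proofness, the probability that $i$ gets one of her first $t$ choices depends on her preference only through the set of these choices. Let $a_t$ be its expectation when the set is drawn uniformly from the $t$-element subsets of $H$. Let $b$ be the probability that she gets her first choice when it is drawn uniformly from the cold schools. Given $H$, these draws are independent of the others' preferences. Put
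\[
\varepsilon=\sqrt{\frac{2\ln N}{h}}.
\]
If students of higher priority fill the hot schools and the cold ones have room, unconstrained Gale--Shapley has $a_t=0$ and $b=1$.

\subsection{Limitation of deterministic mechanisms}

\begin{theorem}\label{t:det}
Every deterministic, individually rational and strategy-proof mechanism that uses a form with $N$ answers satisfies $b\le a_1+\varepsilon$.
\end{theorem}

With a form of far fewer than $h$ bits, a student who is usually refused a hot first choice must usually be refused a cold one too, however many empty seats it has.

\subsection{Limitation of lotteries}

\begin{theorem}\label{t:ran}
Consider an individually rational and strategy-proof mechanism that uses a form with $N$ answers. Let $1\le t\le k\le h$ and $\eta=((k+1)!\,N)^{1/(k+1)}/h$. Then
\begin{itemize}
\item[(i)] $b\le ka_1+\varepsilon+\eta$;
\item[(ii)] $a_t\ge\frac tk\left(1-(k+1)(1-b+\varepsilon)-\eta^{k+1}\right)$;
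\item[(iii)] $a_t\ge\frac tk\,b$ if it is a $k$-list mechanism.
\end{itemize}
\end{theorem}

Both proofs are in the appendix. Fix $k$, let $h\to\infty$ and suppose that $N=o(h^{k+1})$. Then $\varepsilon$ and $\eta$ vanish. If the mechanism grants almost all cold first choices, a student whose first $t$ choices are hot must get one of them with probability at least $t/k-o(1)$. When hot schools are out of her reach, $W^k$ gives her exactly $t/k$. The next example turns these individual bounds into statements about a market.

\begin{example}[Unknown popularity]\label{ex:pop}
Fix an integer $\rho\ge2$. There are $m=4\rho h$ schools, each with an even capacity $\bar q$, and $n=\rho h\bar q$ students. Given $H$, preferences are independent. Each student's first choice is a uniform hot school and her second choice is a uniform cold school. The other schools follow in random order, and all are acceptable. Let $m\to\infty$ with $\bar q/\ln m\to\infty$.
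\end{example}

\begin{corollary}\label{c:sep}
In Example \ref{ex:pop} the following statements hold.
\begin{itemize}
\item[(i)] With probability tending to one, $GS$ and $F^{5\rho}$ each give every student one of her first two choices.
\item[(ii)] Under any feasible, deterministic, individually rational and strategy-proof mechanism with $2^{o(m)}$ answers, the expected share of students who get one of their first two choices is at most $2/\rho+o(1)$.
\item[(iii)] Fix $k$ and let schools have a common priority. Then $W^k$ uses at most $(n-h\bar q)/k+o(n)$ extra seats in expectation. Any individually rational and strategy-proof mechanism with $o(m^{k+1})$ answers that always treats each student at least as well as $GS$ uses at least $(n-h\bar q)/k-o(n)$.
\end{itemize}
\end{corollary}

The proof is in the appendix. By averaging, part (ii) extends to lotteries over such deterministic mechanisms. Random tie-breaking in a rule that is strategy-proof for each draw is therefore no substitute for the wild card. For $\rho\ge3$, parts (i) and (ii) exhibit an exponential gap: forms of $O(\log m)$ bits achieve with a wild card what takes order $m$ bits deterministically.

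\section{Strategic Admissions under Tier Preferences}\label{s:tiers}

\citet{bn} stress that in Chicago nearly everyone prefers a known group of elite schools. If this group has at least $k$ members, truthful $k$-lists contain nothing else, and $W^k$ admits everybody to an elite school. When the tiers are known, a better form avoids this.

Suppose that schools have a common priority. Split $S$ into sections $S_1,\dots,S_p$ and give section $S_j$ a number $k_j\ge1$ of lines. Each student reports her best $k_j$ acceptable schools in each section, or all of them if there are fewer, merged into one list in her order of preference.

The \textbf{sectioned wild-card mechanism} takes students in priority order. At each turn, call a school \emph{open} if one of its $q_s$ regular seats is still free. An open school has weight $1$. A school of $S_j$ that is not open has weight $1/k_j$ if some school of $S_j$ is open, and weight $0$ otherwise. The student goes down her list and collects at each school a probability equal to its weight, stopping as soon as her total reaches one. If she collects positive probability at an open school, a regular seat there is set aside for her. Her other probabilities are chances of extra seats, which are drawn at the end. If she wins none, she takes the seat set aside for her, if any.

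\begin{proposition}\label{p:sec}
Suppose that schools have a common priority. For any sections and numbers of lines, the sectioned wild-card mechanism is individually rational and strategy-proof, and it always treats each student at least as well as $GS$. The draw can be arranged so that $s\in S_j$ uses at most $\lceil D'_s/k_j\rceil$ extra seats. Here $D'_s$ counts the students who list $s$ and at whose turn $s$ is not open but another school of $S_j$ is.
\end{proposition}

The proof is in the appendix. A poor choice of sections can raise the number of extra seats, but it cannot damage incentives or the welfare guarantee.

\begin{example}[Tier preferences]
Let each school have capacity $\bar q$ and let the sections be tiers. Every student accepts all schools, prefers higher tiers, and ranks each tier uniformly and independently of the other students. Then the expected number of extra seats is at most $\sum_j|S_j|^{5/2}\sqrt{\bar q}$, for every $n$ and even with one line per tier. For fixed tiers this is a vanishing share of capacity as $\bar q$ grows.

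To see this, note that a student collects probability only in the best tier with an open school. Let this tier have $\ell$ schools, and imagine that students never run out. Until one school fills, each student takes a uniform school of the tier. Suppose that this takes $\tau\le\ell\bar q$ students, of whom $X_s$ choose $s$. By optional stopping, $\E\sum_s(X_s-\tau/\ell)^2\le\E\tau\le\ell\bar q$. The full school has $X_s-\tau/\ell=(\ell\bar q-\tau)/\ell$, so the expected number of seats left in the tier is at most $\ell^{3/2}\sqrt{\bar q}$. Until they are gone, each further student takes one with probability at least $1/\ell$. Only these further students can get extra seats in the tier, which gives the bound.
\end{example}

\section{Conclusion}\label{s:concl}

A short form does not make strategic admissions inevitable. They can be exchanged for admissions by lot, at the rate of one for every $k$ rejections. This gives a conditional answer to the question of \citet{bn}. An authority that faces many schools of uncertain popularity, wants a short form, and insists on a deterministic rule that responds to demand cannot be strategy-proof. An authority that lets chance occasionally override priority can.

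The closest practice that we know of is Amsterdam's placement guarantee. Students who list enough schools are promised a place, and capacity has been raised to keep that promise \citep{ko}. \citet{tasnim} studies strategic reporting in that city. Our illustrative example shows why a guarantee reserved for the unplaced invites manipulation. The closest mechanism is the choice-augmented deferred acceptance of \citet{acy}, where each student picks one school at which ties are broken in her favor. That pick is strategic by design, whereas ours is drawn by lot. \citet{erdil} uses randomization to improve strategy-proof mechanisms by placing more students, and \citet{nv} use small changes in capacity to restore stability with couples.

Our lower bounds use the description of ordinal incentive-compatible rules by submodular functions, as in \citet{as}. Their key step bounds the number of possible menus, and of their random analogues, by the number of answers. This parallels the link between taxation and communication complexity that \citet{dob} found for auctions. For auctions, \citet{dd} separate truthfulness in expectation from truthfulness for every draw, and \citet{drv} bound the communication of dominant-strategy mechanisms. In matching, \citet{segal} and \citet{gt} study the information needed to verify or describe outcomes. \citet{papai} studies how short a list can be when the student already knows which school she can obtain.

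The results have limits. Wild cards override priorities, and they are expensive when unforeseen demand is concentrated on a few schools. Truth-telling is optimal before the draw, and we make no claim about coalitions. The lower bounds concern a single round of applications and the full preference domain. How quickly the cost falls when some students may be asked a second time is an open question.

\section*{Appendix: Proofs}

For a function $w$ on $S$ we write $w(T)=\sum_{s\in T}w(s)$. We use the following form of the Birkhoff--von Neumann theorem \citep[see][]{bckm}. Suppose that a nonnegative student-by-school matrix has row sums at most one, and that each column $s$ sums to at most an integer $c_s$. Then it is the matrix of assignment probabilities of a lottery that never assigns more than $c_s$ students to any school $s$.

\subsection*{Two lemmas for the mechanisms}

Fix weights $w:S\to[0,1]$ and a budget $\alpha\in[0,1]$. \textbf{Pouring} along a list $(s_1,\dots,s_t)$ gives the lottery $x$ with
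\[
x(\{s_1,\dots,s_j\})=\min\{\alpha,\,w(\{s_1,\dots,s_j\})\}\qquad\text{for }j=1,\dots,t,
\]
and with the remaining probability on $\emptyset$.

\begin{lemma}\label{l:pour}
Suppose that student $i$ lists only acceptable schools, in her true order. Suppose also that whenever she omits an acceptable school of positive weight, the listed schools that she prefers to it have total weight at least $\alpha$. Then pouring along her list stochastically dominates pouring along any other list. If moreover $\alpha=1$ and an acceptable school $s$ has weight $1$, she surely gets $s$ or a better school.
\end{lemma}

The hypothesis holds for her true $k$-list if every $k$ schools have total weight at least $\alpha$.

\begin{proof}
The lottery $x'$ from any list satisfies $x'(s)\le w(s)$ and $x'(S)\le\alpha$. Hence $x'(T)\le\min\{\alpha,w(T)\}$ for every $T\subseteq S$.

Let $s$ be acceptable and $T=\{s':s'\mathrel{R_i}s\}$. The listed part $T'$ of $T$ is an initial segment of her list, so her lottery has $x(T)=\min\{\alpha,w(T')\}$. Either $w(T')=w(T)$, or $T$ contains an omitted school of positive weight and then $w(T')\ge\alpha$. In both cases $x(T)=\min\{\alpha,w(T)\}$, the upper bound. Finally, she surely gets an outcome at least as good as $\emptyset$. Both claims follow.
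\end{proof}

\begin{lemma}\label{l:norej}
Let $0\le r\le q$, let $\mu$ be stable under $P$ with capacities $q-r$, and let $J\subseteq I$. Run Gale--Shapley with capacities $q$, where each $j\in J$ submits an initial segment of her list and the others submit anything. Some applications may be wild, and these are ranked as in $F^k$. Let $X_s$ consist of the students outside $J$ and of those $j\in J$ who have a wild application to $s$ and prefer $s$ to $\mu(j)$. If $|X_s|\le r_s$ for all $s$, then no $j\in J$ is rejected by $\mu(j)$, and no wild application is rejected.
\end{lemma}

\begin{proof}
Process applications one at a time. Consider the first rejection of either kind, say of student $j$ by school $s$. Up to then, each member of $J$ has applied only to schools at least as good as her assignment under $\mu$. Thus $j$ belongs to $Y=\mu^{-1}(s)\cup X_s$, and $|Y|\le q_s$.

School $s$ holds $q_s$ students whom it ranks above $j$, so one of them, say $l$, lies outside $Y$. Then $l\in J$, she prefers $s$ to $\mu(l)$, and her application is not wild. She therefore ranks below all wild applicants and, as $\mu$ is stable, below all members of $\mu^{-1}(s)$. So she ranks below $j$, a contradiction.
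\end{proof}

The case $r=0$, $J=I$, with no wild applications, is a classical monotonicity property \citep{gso}. For any capacities it gives the following.

\medskip\noindent\textbf{Fact.} If $GS_i(P)$ is a school, then it does not reject $i$ under $GS^k(P)$, and the menu of $i$ against the others' $k$-lists contains a school at least as good.

\medskip\noindent For the second claim, let $i$ submit her whole list and the others their $k$-lists.

\subsection*{Proofs for Sections \ref{s:results} and \ref{s:tiers}}

\begin{proof}[Proof of Theorem \ref{t:extra}]
The mechanism reads only $k$-lists and assigns only listed schools. Student $i$ is rejected by exactly those listed schools that precede the first listed school in $M_i$, or by all listed schools if there is none. These rejections have different colors, so she gets each of these schools with probability $1/k$. Otherwise she keeps $GS^k_i(P)$.

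This is pouring with $\alpha=1$, weight $1$ on $M_i$ and weight $1/k$ elsewhere. The weights do not depend on her report, and any $k$ of them sum to at least one. Lemma \ref{l:pour} gives strategy-proofness. Together with the Fact, it shows that she surely does at least as well as under $GS(P)$. She is moved only to a school that she prefers to $GS^k_i(P)$, which completes (i).

Part (ii) holds by the choice of the coloring, because $GS^k(P)$ is feasible. The expected number of students moved is $\sum_sD_s/k$.

In the variant, whether $i$ is exposed does not depend on her report. If she is not, her lottery is pouring with $\alpha=1$, weight $1$ on $M_i$ and weight $0$ elsewhere. Either no school has positive weight, or every $k$ schools include one of weight $1$. So Lemma \ref{l:pour} applies again, and the rest is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fixed}]
Feasibility and individual rationality are immediate.

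\emph{Strategy-proofness.} Fix the lists and draws of all students but $i$. They determine whether $i$ is covered. If she is not, her report is irrelevant. Suppose that she is, and let $M$ be the set of schools that she would get with a single ordinary application.

Her list and her draw fix the modified priorities. Under these priorities she gets the first listed school in her menu. Whether $s$ is in this menu is decided by the run in which she lists $s$ alone, and there her priority at other schools plays no role. So the menu is $M$ together with the school on her drawn line. She thus gets one of her first $j$ listed schools with probability $1$ if one of them is in $M$, and with probability $j/k$ otherwise. This is pouring with $\alpha=1$, weight $1$ on $M$ and weight $1/k$ elsewhere. Apply Lemma \ref{l:pour} and average over the draws of the others.

\emph{The guarantee.} Let $\mu=GS^k(P,q-r)$. Among the $d_s$ students whom $s$ rejects in this run, let $B_s$ be the number who draw the line of $s$. It is binomial with mean $v=d_s/k$. Bernstein's inequality states that
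\[
\Pr(B_s\ge v+u)\le\exp\left(-\frac{u^2}{2v+2u/3}\right)\qquad\text{for }u>0,
\]
and the right side is at most $e^{-\lambda}$ for $u=\sqrt{2\lambda v}+\lambda$. By \eqref{e:cond}, with probability at least $1-\delta$ we have $B_s\le r_s-1$ for all $s$. Assume this from now on.

Apply Lemma \ref{l:norej} to $P^k$ and $J=I\setminus\{i\}$, where $i$ submits a single wild application to any school. Since $|X_s|\le B_s+1\le r_s$, the application succeeds. So every student is covered. Now apply the lemma with $J=I$. No wild application is rejected, and the outcome $\nu$ satisfies $\nu(i)\mathrel{R_i}\mu(i)$ for all $i$.

(i) A student with at least $k$ acceptable schools has a wild application, so she gets a school on her $k$-list. If $GS_i(P,q-r)$ is on her $k$-list, the Fact shows that $\mu(i)$, and hence $\nu(i)$, is at least as good. If it is a school beyond her $k$-list, she has more than $k$ acceptable schools and $\nu(i)$ is better. If it is $\emptyset$, use individual rationality.

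(ii) Each student is either placed on her $k$-list or has listed all her acceptable schools. Every school that she prefers to $\nu(i)$ has therefore rejected her, and is full.

(iii) Let $i$ have justified envy toward $j$ at $s$. Then $s$ rejected $i$ and kept $j$, although $i\succ_sj$. So the application of $j$ is wild. Student $i$ lists $s$ and prefers it to $\mu(i)$, so stability of $\mu$ gives $\mu(j)\ne s$. Hence $j$ prefers $s$ to $\mu(j)$ and is counted in $B_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:reserve}]
(i) Take menus and rejections under $GS^k(\cdot,q-r)$. For $s\notin M_i$, let $d_{is}$ be the largest number of students that $s$ rejects as the report of $i$ varies. It is at least one, since $i$ may list $s$ alone. Put
\[
w_i(s)=\begin{cases}1&\text{if }s\in M_i,\\ \min\{1,r_s/d_{is}\}&\text{otherwise,}\end{cases}
\qquad
\alpha_i=\min\Big\{1,\min_{|T|=k}w_i(T)\Big\}.
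\]
Let $x_i$ be obtained by pouring along the $k$-list of $i$. Neither $w_i$ nor $\alpha_i$ depends on her report, so Lemma \ref{l:pour} gives strategy-proofness.

Suppose that $x_i(s)>0$. Then no school listed before $s$ is in $M_i$. So either $s$ is her assignment under $GS^k(P,q-r)$, or $s$ rejects her. There are at most $q_s-r_s$ students of the first kind. If $s$ rejects $D$ students, each student of the second kind has $x_i(s)\le r_s/d_{is}\le r_s/D$. Thus $\sum_ix_i(s)\le q_s$, and the Birkhoff--von Neumann theorem yields a feasible mechanism.

At a $d$-bounded profile $d_{is}\le d_s$, so $\alpha_i=1$ for all $i$. By Lemma \ref{l:pour} and the Fact, the profile is secured.

(ii) Suppose that some mechanism secures all $d$-bounded profiles. Put $e_s=d_s-1$ and choose a school $s_0\notin T$. Call the $\sum_{s\in T}(q_s-r_s)$ students of highest priority \emph{insiders}. For each $s\in T$, let $q_s-r_s$ of them accept only $s$. Call the next $1+\sum_{s\in T}(e_s-1)$ students \emph{outsiders}. Everyone else accepts no school.

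Draw an outsider $i$ uniformly. Split the other outsiders uniformly at random so that, for each $s\in T$, exactly $e_s-1$ of them accept only $s$. For $s\in T\cup\{s_0\}$, let $P^{(s)}$ be the resulting profile when $i$ accepts only $s$, and let $f(s)$ be the probability that the mechanism then gives her $s$.

Each $P^{(s)}$ is $d$-bounded. Indeed, after one change of report, a school $s'\in T$ has at most $q_{s'}-r_{s'}+e_{s'}+1$ applicants, and a school outside $T$ has at most two.

Since $P^{(s_0)}$ is secured, $f(s_0)=1$. Now let $i$ rank the schools of $T$ first and $s_0$ next. By strategy-proofness her lottery $x$ has $x(T\cup\{s_0\})=1$. Her $k$-list is the same as if she accepted only the schools of $T$, so $x(T)=1$ by individual rationality. Strategy-proofness at $P^{(s)}$ gives $f(s)\ge x(s)$. Hence
\[
\sum_{s\in T}f(s)\ge1 .
\]

On the other hand, fix $s\in T$. At $P^{(s)}$ the insiders surely get their schools, so at most $r_s$ seats of $s$ go to outsiders. Given $P^{(s)}$, student $i$ is uniform among the $e_s$ outsiders who accept $s$. So $\E f(s)\le r_s/e_s$. It follows that $\sum_{s\in T}r_s/e_s\ge1$, contrary to the assumption.
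\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sec}]
Each student's lottery is pouring with $\alpha=1$, and the weights depend only on the reports of earlier students. Suppose that her truthful report omits an acceptable school of $S_j$ with positive weight. Then it contains $k_j$ better schools of $S_j$, each of weight at least $1/k_j$. So Lemma \ref{l:pour} gives strategy-proofness. Only listed schools are assigned.

Under a common priority, $GS$ lets the students choose in turn. We show by induction that at each turn, each school has at least as many free regular seats as it has free seats under $GS(P)$. Suppose that this holds at the turn of $i$. Then $GS_i(P)$ is open or is $\emptyset$, and by Lemma \ref{l:pour} she surely does at least as well. If a seat at $s$ is set aside for her, then $s\mathrel{R_i}GS_i(P)$. So either she takes $s$ under $GS$ as well, or $s$ is already full under $GS$. In both cases the claim persists. This also proves the welfare guarantee.

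At most $D'_s$ students have a chance of an extra seat at $s\in S_j$, and each chance is at most $1/k_j$. Apply the Birkhoff--von Neumann theorem to the matrix of these chances. A student with a seat set aside has all her remaining probability at that school, so this draw produces the required lotteries.
\end{proof}

\subsection*{Proofs for Section \ref{s:forms}}

Fix an individually rational and strategy-proof mechanism that uses a form with $N$ answers, and a student $i$. Given $P_{-i}$, let $f(T)$ be the largest probability with which a report of $i$ gives her a school in $T$. Write $f(s)$ for $f(\{s\})$. By strategy-proofness, $f(T)$ is attained by every preference whose list begins with the schools of $T$.

The function $f$ is increasing and $f(\emptyset)=0$. It is also submodular. Indeed, let $T\subseteq T'$ and $s\notin T'$, and let $x$ be the lottery from a list that runs through $T$, then $T'\setminus T$, then $s$. Then
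\[
f(T\cup\{s\})\ \ge\ x(T)+x(s)\ =\ f(T)+f(T'\cup\{s\})-f(T').
\]

Define the closure $\cl(T)=\{s:f(T\cup\{s\})=f(T)\}$. It contains $T$, and submodularity gives $f(\cl(T))=f(T)$. Call a sequence $(s_1,\dots,s_{k+1})$ \textbf{free} if $s_j\notin\cl(\{s_1,\dots,s_{j-1}\})$ for each $j$. For an answer $c$, let $U(c)$ be the set of schools that are acceptable under at least one preference in $c$. Unlike $f$ and $\cl$, the sets $U(c)$ do not depend on $P_{-i}$.

\begin{lemma}\label{l:closed}
For every $P_{-i}$, each closure is one of the sets $U(c)$, and there are at most $(k+1)!\,N$ free sequences.
\end{lemma}

\begin{proof}
Let $C=\cl(T)$. Take a preference whose acceptable set is $C$, with answer $c$ and lottery $x$. Then $C\subseteq U(c)$ and $x(S)=f(C)$. Let $A$ be the acceptable set of any preference in $c$. That preference also receives $x$. By individual rationality, $x$ assigns only schools of $A\cap C$. Thus $f(A)=x(A)=f(C)$ and $f(A\cap C)\ge f(C)$. By submodularity,
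\[
f(A\cup C)\le f(A)+f(C)-f(A\cap C)\le f(C)=f(T).
\]
So $A\subseteq C$, and therefore $U(c)=C$.

A preference whose list is a free sequence gets each school of the sequence with positive probability, and no other school. At most $N$ lotteries are available against $P_{-i}$. Hence the free sequences are orderings of at most $N$ sets of size $k+1$.
\end{proof}

For $U\subseteq S$ put $\hot(U)=|U\cap H|/h$ and $\cold(U)=|U\setminus H|/(m-h)$. Let
\[
\Delta=\max_c\big(\hot(U(c))-\cold(U(c))\big).
\]
By Lemma \ref{l:closed}, however $P_{-i}$ depends on $H$,
\begin{equation}\label{e:bal}
\hot(\cl(T))\le\cold(\cl(T))+\Delta\qquad\text{for all }T\subseteq S.
\end{equation}
Taking $T=S$ shows that $\Delta\ge0$.

\begin{lemma}\label{l:disc}
$\E\Delta\le\varepsilon$.
\end{lemma}

\begin{proof}
For a fixed set $U$ we have $\hot(U)-\cold(U)=\frac{m}{m-h}(\hot(U)-|U|/m)$, where the first factor is at most $2$. The inequality of \citet{hoeff} for sampling without replacement gives $\E\exp(\theta(\hot(U)-|U|/m))\le\exp(\theta^2/(8h))$ for all $\theta>0$. By Jensen's inequality and a sum over answers,
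\[
e^{\theta\E\Delta}\le\E e^{\theta\Delta}\le Ne^{\theta^2/(2h)}.
\]
So $\E\Delta\le(\ln N)/\theta+\theta/(2h)$, and the infimum over $\theta$ is $\varepsilon$.
\end{proof}

Given $H$ and $P_{-i}$, let $\hat a$ and $\hat b$ be the averages of $f(s)$ over the hot and the cold schools. Then $a_1=\E\hat a$ and $b=\E\hat b$.

\begin{proof}[Proof of Theorem \ref{t:det}]
Here $f$ takes only the values $0$ and $1$, and $\cl(\emptyset)=\{s:f(s)=0\}$. For $T=\emptyset$, inequality \eqref{e:bal} reads $1-\hat a\le1-\hat b+\Delta$. Take expectations and use Lemma \ref{l:disc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ran}]
Fix $H$ and $P_{-i}$.

(i) Let $y\in[0,1]$ and $Z=\{s\in H:kf(s)\le y\}$. There is a set $T\subseteq Z$ with $|T|\le k$ and $|Z\setminus\cl(T)|\le\eta h$. Otherwise we could build free sequences in $Z$ with more than $\eta h$ choices at each of the $k+1$ steps. That would give more than $(\eta h)^{k+1}=(k+1)!\,N$ of them, contradicting Lemma \ref{l:closed}.

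Every $s\in\cl(T)$ has $f(s)\le f(T)\le\sum_{s'\in T}f(s')\le y$. By \eqref{e:bal},
\[
\cold(\{s:f(s)\le y\})\ \ge\ \hot(\cl(T))-\Delta\ \ge\ \hot(Z)-\eta-\Delta .
\]
Equivalently, $\cold(\{s:f(s)>y\})\le\hot(\{s:kf(s)>y\})+\eta+\Delta$. Integrating over $y\in[0,1]$ gives $\hat b\le k\hat a+\eta+\Delta$. Take expectations and use Lemma \ref{l:disc}.

(ii) Draw $s_1,\dots,s_{k+1}$ independently and uniformly from $H$, and let $T_j=\{s_1,\dots,s_j\}$. Let $y\in[0,1]$. If $f(T_k)\le y$, then either the sequence is free, or for some $j\le k+1$ we have $f(T_{j-1})\le y$ and $s_j\in\cl(T_{j-1})$.

The first event has probability at most $\eta^{k+1}$ by Lemma \ref{l:closed}. If $f(T_{j-1})\le y$, then $\cl(T_{j-1})\subseteq\{s:f(s)\le y\}$, so \eqref{e:bal} bounds the chance that $s_j$ falls in this closure. Therefore
\[
\Pr(f(T_k)\le y)\ \le\ \eta^{k+1}+(k+1)\big(\cold(\{s:f(s)\le y\})+\Delta\big).
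\]
Integrate over $y\in[0,1]$, and enlarge $T_k$ at random to a uniform $k$-element subset $K$ of $H$. Since $f$ is increasing,
\begin{equation}\label{e:K}
\E[f(K)\mid H,P_{-i}]\ \ge\ 1-\eta^{k+1}-(k+1)(1-\hat b+\Delta).
\end{equation}

Let $x$ be a lottery that attains $f(K)$, and let $T$ be a uniform $t$-element subset of $K$. Then $f(T)\ge x(T)$, and the average of $x(T)$ over $T$ is $\frac tkf(K)$. As $T$ is a uniform $t$-element subset of $H$,
\begin{equation}\label{e:t}
a_t\ge\frac tk\,\E f(K).
\end{equation}
Now combine \eqref{e:K}, \eqref{e:t} and Lemma \ref{l:disc}.

(iii) In a $k$-list mechanism, a list that begins with $K$ and contains all schools gives the same lottery as its first $k$ entries alone. So $f(K)=f(S)\ge\hat b$, and \eqref{e:t} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:sep}]
Call a profile \emph{typical} if each hot school is the first choice of between $\bar q$ and $2\rho\bar q$ students, and each cold school is the second choice of at most $\bar q/2$. Given $H$, these counts are binomial with means $\rho\bar q$ and $n/(m-h)\le\bar q/3$. By Chernoff's bound and $\bar q/\ln m\to\infty$, the profile is typical with probability $1-o(1)$. At a typical profile, with capacities of at least $\bar q/2$, no cold school rejects anyone under $GS$ or $GS^k$. So nobody applies beyond her second choice.

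(i) This proves the claim for $GS$. For $F^{5\rho}$, apply Theorem \ref{t:fixed} at a typical profile with $k=5\rho$, $r_s=\bar q/2$ and $\delta=1/m$. Then $d_s/k\le2\bar q/5$ and $\lambda=o(\bar q)$, so \eqref{e:cond} holds for large $m$. Under $GS(P,q-r)$ everyone gets one of her first two choices.

(ii) Write $a^i$ and $b^i$ for the numbers $a_1$ and $b$ of student $i$. She gets her first choice with probability $a^i$ and her second with probability at most $b^i$. Feasibility gives $\sum_ia^i\le h\bar q=n/\rho$. By Theorem \ref{t:det}, the expected share is at most $2/\rho+\varepsilon$. Finally $\varepsilon\to0$, because $\ln N=o(h)$.

(iii) At a typical profile $GS^k$ makes exactly $n-h\bar q$ rejections, and $W^k$ never uses more than $n$ extra seats. Theorem \ref{t:extra} gives the upper bound.

For the lower bound, take any mechanism as in the statement. At a typical profile, if $i$ switched to a cold first choice, $GS$ would give it to her. So $b^i=1-o(1)$, uniformly in $i$. By Theorem \ref{t:ran}(i), $a^i\ge1/k-o(1)$, again uniformly.

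Now fix $\gamma\in(0,1)$, and let $i$ be among the $(1-\gamma)h\bar q$ students of highest priority. The number of students above her who share her first choice is binomial with mean at most $(1-\gamma)\bar q$. It is below $\bar q$ with probability $1-o(1)$. If the profile is also typical, $GS$ gives her that school. So $a^i=1-o(1)$ for these students. Altogether,
\[
\sum_ia^i\ \ge\ (1-\gamma)h\bar q+\frac{n-h\bar q}{k}-o(n).
\]
The hot schools have $h\bar q$ seats, so the expected number of extra seats is at least $(n-h\bar q)/k-\gamma h\bar q-o(n)$. Since $\gamma$ is arbitrary, the claim follows.
\end{proof}

\end{document}
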